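# Value Iteration with Resets: Self-Interested Agents Can Be Safe and Stable Whenever a Team Can

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe and stable control of general-sum multi-agent systems asks for a joint policy that never violates a state-wise constraint, drives every agent to its goal, and gives no agent a reason to deviate. We prove that such a policy exists whenever a cooperating team can meet the first two requirements. The result holds for any number of sufficiently patient agents, each with its own absorbing goal and positive running cost. It covers finite systems and noisy nonlinear systems on bounded regions. For every $\varepsilon>0$ we construct a finite-memory subgame-perfect $\varepsilon$-equilibrium that is safe with probability one and converges at an exponential rate independent of $\varepsilon$. For finite systems, the equilibrium can be made exact within any decentralized safety shield. The agents randomize independently. Their draws are revealed after each step, which is unnecessary if the dynamics are turn-based or satisfy an overlap condition. The proof turns the divergence of Nash value iteration into a credible threat. Memory cannot be avoided: in a three-agent game that a team solves in at most two expected steps, no stabilizing stationary policy is even a coarse correlated equilibrium, for any discount factor.

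## 1 Introduction

Most work on safe multi-agent reinforcement learning (MARL) assumes a common reward (Gu et al., 2023). The MAS³AC framework (Anonymous) poses a more demanding problem. Each agent has its own objective, safety must hold at every step, and every agent must converge to its goal. The framework trains stationary policies toward a safe and stable local Nash equilibrium, and identifies conflict between safety and stability as a source of infeasibility.

This formulation contains a second possible conflict, between stability and self-interest. A single agent who pays for time away from its goal will, if patient enough, choose to go there (Bertsekas & Tsitsiklis, 1991; Postoyan et al., 2017). Several such agents may each wait for another to move. Finite discounted games have stationary equilibria (Fink, 1964), but these may be deadlocks. The team's controller avoids deadlock, but agents may profit by disobeying it. Before asking whether an algorithm learns a safe and stable equilibrium, we therefore need to know whether one exists.

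**Contributions**: We answer this existence question for any number of agents.

- Under assumptions on goals and compactness, we prove that safe and stable $\varepsilon$-equilibria exist if and only if the team problem is feasible (Theorem 1). Safety, stability and optimality continue to hold after deviations. For finite systems we obtain exact equilibria within every shield (Corollary 1).
- We construct these policies by *value iteration with resets*. When equilibrium costs grow large, the algorithm uses them to enforce progress, which brings the costs back down.
- We show that stationary policies cannot solve the problem, even with correlation and without safety constraints (Theorem 2). We also show that the exponential dependence of our bound on the number of states is necessary (Proposition 2).

## 2 Related Work

**Safe and stable control**: Barrier and Lyapunov certificates are known for networked systems (Zhang et al., 2023), as are converse theorems for a single controller (Mestres & Cortés, 2024). Shields enforce safety by restricting actions (Alshiekh et al., 2018), and Melcer et al. (2022) split them into per-agent restrictions. These results do not address incentives.

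**Games with a goal**: Equilibrium results for general-sum total-cost games usually assume that every joint policy terminates (Dufour & Prieto-Rumeau, 2023; Brice et al., 2026). This makes stability a hypothesis. Without it, there are results for zero-sum games (Yu, 2014) and for deterministic turn-based games (Brihaye et al., 2013; Boros et al., 2024). Dutta's (1995) folk theorem requires long-run payoff sets that do not depend on the initial state, which generally fails with an absorbing goal. We know of no earlier theorem giving stabilizing equilibria in concurrent stochastic games with any number of agents from team feasibility alone.

**Memory in equilibria**: Flesch et al. (1997) and Hansen & Raskin (2019) give undiscounted games without stationary equilibria. In our example, discounted stationary equilibria exist, but all of them deadlock. Our construction borrows several ideas:

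- reversion to a worse equilibrium (Friedman, 1971);
- self-generating value sets (Abreu et al., 1990);
- small trembles (Selten, 1975);
- closing an orbit of value iteration into a cycle (Solan & Vieille, 2001; Zinkevich et al., 2005);
- revealing past recommendations to detect deviations (Solan & Vieille, 2002).

**Challenges**: A threat is credible only if it is itself an equilibrium. Here it must also be stable, and the existence of one stable equilibrium is the claim to be proved. Moreover, an agent may escape a threat by moving to a state where no severe punishment exists. The reset step resolves the first difficulty. For the second, we show that wherever escape is possible, the agents can be induced to make progress.

## 3 Problem Formulation and Preliminaries

**Multi-Agent System**: There are $N$ agents, a standard Borel state space $\mathcal X$, finite action sets $\mathcal U^i$ with product $\mathcal U$, and a transition kernel $P(\cdot|x,u)$. Agent $i$ has an absorbing goal set $G^i$, and $G=\bigcap_iG^i$. Its cost $c^i(x,u)$ is zero on $G^i$ and lies in $[1,\rho]$ elsewhere. It minimizes $\mathbb E\sum_t\gamma^tc^i(x_t,u_t)$, where $\gamma\in(0,1]$. States and past actions are public. All sets and maps are measurable.

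**Definition 1** *A joint policy has a shared memory state $m$. At $z=(m,x)$, each agent privately and independently draws an action $\hat u^i\sim\pi^i(z)$, which it is meant to play. After the agents play $u$ and the state moves to $y$, the memory becomes $\psi(z,\hat u,u,y)$. The policy is **plain** if $\psi$ ignores $\hat u$. Otherwise it is **audited**, and the draws are truthfully revealed after each step.*

A plain policy is an ordinary profile of history-dependent strategies.

**Safety and Stability**: We fix a region $\mathcal X_s$ on which all state-wise constraints hold. For $x\in\mathcal X_s$, the safe joint actions are
$$S(x)=\{u:P(\mathcal X_s|x,u)=1\}.$$
A unilateral deviation may be randomized and history-dependent. It is *safe* if it keeps the state in $\mathcal X_s$ with probability one.

**Problem 1 (Safe and Stable Equilibrium)** *Find a constant $B$ and, for each $\varepsilon>0$, a joint policy with the following properties from every memory state and every $x\in\mathcal X_s$.*

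1. ***Safety:*** *Almost surely, $x_t\in\mathcal X_s$ for all $t$.*
2. ***Stability:*** *Each agent has a function $V^i(z)\in[0,B]$, zero when $x\in G^i$, such that $\mathbb E[V^i(z_{t+1})|z_t]\le V^i(z_t)-\frac14$ whenever $x_t\notin G^i$.*
3. ***Equilibrium:*** *No agent can lower its cost by more than $\varepsilon$ through a safe deviation.*

Stability implies that agent $i$ arrives in expected time at most $4B$, and that $\Pr(x_t\notin G^i)\le4Be^{-t/(4B)}$.

Appendix B states the assumptions. Besides the goal structure above, they require a team controller $u^*$ that stays in $\mathcal X_s$ and reaches $G$ in expected time at most $T$, and a compactness property of $P$. A fourth assumption is needed only for plain policies.

## 4 Methodology

### 4.1 State-Wise Safety via Shields and Certificates

The set $S(x)$ couples the agents' choices. We first replace it with individual restrictions.

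**Definition 2** *A **shield** assigns to each $x\in\mathcal X_s$ a product set $R(x)=\prod_iR^i(x)$ with $u^*(x)\in R(x)\subseteq S(x)$. It is **maximal** if no $R^i(x)$ can be enlarged.*

If every $S(x)$ is a product, as in unconstrained or turn-based games, then $S$ itself is a shield.

**Definition 3** *Consider a joint policy that uses only shield actions, and functions $V^i(z)\in[0,B]$ that vanish when $x\in G^i$. Put*
$$Q^i(z,\hat u,u)=c^i(x,u)+\gamma\int V^i\big(\psi(z,\hat u,u,y),y\big)\,P(dy|x,u).$$
*These functions form an **$\eta$-certificate** if, for all $i$, all $z$ with $x\notin G^i$, and all maps $f:R^i(x)\to R^i(x)$,*
$$\big|\mathbb E\,Q^i(z,\hat u,\hat u)-V^i(z)\big|\le\eta,\tag{1}$$
$$\mathbb E\,Q^i\big(z,\hat u,(f(\hat u^i),\hat u^{-i})\big)\ge V^i(z)-\eta.\tag{2}$$

**Lemma 1** *Let $0\le\eta\le\frac14$ and $(1-\gamma)B\le\frac12$. A policy with an $\eta$-certificate is safe and stable, and no deviation within the shield gains more than $3\eta B$.*

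**Lemma 2** *Let the shield be maximal and $0<\eta\le\frac14$. A policy with an $\eta/2$-certificate can be perturbed so that it has an $\eta$-certificate and every safe deviation stays within the shield almost surely. The memory update is unchanged.*

Appendix C contains the proofs. It remains to construct certificates with $B$ independent of $\eta$.

### 4.2 State-Wise Stability via Resets

Suppose first that all agents pay until the state leaves a common set $Y$. Individual goals will follow by induction.

Nash value iteration repeatedly solves the one-step game defined by the current continuation costs. If the iterates stay bounded, two of them are close, and cycling between them yields a certificate. However, the iterates may diverge.

Since every agent pays for time, an iterate $F$ that is large for one agent is large for all. On the set $Z$ where $F$ is large, reverting to $F$ is thus a severe threat against everyone. We distinguish two kinds of states in $Z$.

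- If every joint action has a substantial chance of remaining in $Z$, the threat enforces $u^*$.
- Otherwise some joint action is likely to leave $Z$. We then construct a one-step equilibrium that leaves $Z$ with probability bounded below.

We call this a *guarded backup*. Its exact rules and the constants in Algorithm 1 appear in Appendix A. The second case uses the following lemma.

**Lemma 3** *Consider a finite $N$-agent game with at most $|\mathcal U|$ joint actions, and a nonempty set $\Sigma$ of joint actions. Suppose that every agent's payoff lies in $[\frac12,1]$ on $\Sigma$ and is zero elsewhere. Then some Nash equilibrium $\sigma$ has $\sigma(\Sigma)\ge(2|\mathcal U|)^{-N}$.*

---

**Algorithm 1** Value Iteration with Resets

**Input:** The model, a shield, the team controller $u^*$, and $\eta>0$.

1. Set $V_0=0$. For $e=1,2,\dots$, perform lines 2–6.
2. Let $F_e$ be a Nash backup of $V_{e-1}$.
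3. Choose $0\le k<K$ such that the band $\{L_k<\max_iF_e^i\le L_{k+1}\}$ has probability at most $\beta$ under every safe transition. Set $Z_e=\{\max_iF_e^i>L_{k+1}\}$.
4. **Reset:** let $W_{e,0}$ equal $0$ on $Z_e$ and $F_e$ elsewhere.
5. For $h=1,2,\dots$, let $W_{e,h}$ be the guarded backup of $W_{e,h-1}$ on $Z_e$, and $F_e$ elsewhere. Stop when $W_{e,h}$ is $\eta$-close to some $W_{e,h'}$ with $h'<h$.
6. Set $V_e=W_{e,h}$. Stop if $V_e$ is $\eta$-close to some $V_{e'}$ with $e'<e$.

**Output:** The computed one-step rules, played in reverse order with both loops closed into cycles.

---

**Informal Proposition 1** *However large $F_e$ is, every guarded backup is a one-step equilibrium, and $V_e$ is bounded by a constant independent of $e$ and $\eta$.*

Lemma 3 is proved in Appendix D.1. Appendix D.2 gives the formal proposition and its proof. Together they yield the main result.

**Informal Theorem 1** *If a team can control the system safely and stably, then Problem 1 has a finite-memory solution for $\gamma=1$ and for all $\gamma$ close to $1$. The solution is plain if, at each state, either one agent is in control or the transition laws of the safe joint actions overlap.*

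Appendix D.3 gives the formal version with an explicit $B$.

**Corollary 1** *In the setting of Theorem 1, let $\mathcal X_s$ be finite. For every shield, the game restricted to that shield has an exact subgame-perfect equilibrium that is safe and stable with the same $B$. Its memory may be infinite. It is plain under Assumption 4.*

The proof is in Appendix D.4.

**Remark 1** *The guarantees tolerate a learned model. Changing each transition law by $\eta'/B$ in total variation changes each $Q^i$ by at most $\eta'$. An $\eta$-certificate for the model is therefore an $(\eta+\eta')$-certificate for the true system, provided that the shield remains safe and the goals remain absorbing.*

## 5 Examples

We use explicit games to address three questions. **Q1**: Can stationary policies replace memory? **Q2**: How much slower than a team can self-interested agents be? **Q3**: Can Problem 1 always be solved with $\varepsilon=0$?

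**Setup**: The *inspection game* has three agents, states $x_1,x_2,x_3$, a common goal, and no safety constraints. Let $\rho=10^6$ and $\omega=10^{-3}$.

At $x_i$, agent $i$ pays $\rho$ and names one of the other two agents. Each of those pays $1$ and chooses *go* or *wait*. For each agent $j$ who goes, an *exit by $j$* occurs with probability $1/3$. The two exits are mutually exclusive. If neither occurs, the state is unchanged.

An exit by $j$ is *caught* if $j$ was named. After an exit, the next state is $x_\ell$ with probability $\omega w_\ell$, and the goal with the remaining probability. With $k$ denoting the third agent,
$$(w_i,w_j,w_k)=\begin{cases}(0,3,1)&\text{if the exit is caught},\\(1,0,1)&\text{otherwise}.\end{cases}$$
Assumptions 1–4 hold with $T=2$ and $p=1/3$. By Corollary 1, this game has a plain, stable, exact subgame-perfect equilibrium for $\gamma$ close to $1$.

**Main result**: The answer to **Q1** is negative.

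**Theorem 2** *For every $\gamma\in(0,1]$, no stationary policy of the inspection game that reaches the goal from all states is a Nash, local Nash, correlated or coarse correlated equilibrium.*

Here equilibrium is required from every initial state, and "local" refers to small changes in action probabilities. The proof is in Appendix E.1. The idea is that inspection forces two agents to wait for a time proportional to their stakes. That delay creates a much larger stake for the inspector, which lengthens the delay at the other states.

Thus a stable stationary local Nash equilibrium, the target of MAS³AC, need not exist even when safety is vacuous. A constrained learner may still reach a stable stationary policy in this game, but some agent will then have a profitable deviation that preserves stability.

**Convergence time**: The next result answers **Q2** and is proved in Appendix E.2.

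**Proposition 2** *For each $n$, there is a turn-based two-agent game with $n$ non-goal states, $\rho=8$, $T=2$ and $\gamma=1$, in which every subgame-perfect $\frac12$-equilibrium needs expected time at least $2^{n-2}$ from some state.*

Theorem 1 gives $B=2^{O(n)}$ for these games, so the exponential order is correct. Their countably infinite version shows that compactness cannot be dropped.

**Exactness**: For **Q3**, let two agents choose lanes in $\mathbb Z_3$. Equal lanes cause a collision, and otherwise both agents arrive. An agent pays $1$ if its lane is the other's plus one, and $2$ otherwise. Safe independent draws have disjoint supports, so one agent chooses some lane $j$ surely. In an exact equilibrium the other must choose $j+1$, and the first then gains safely by choosing $j+2$. Coupled constraints can therefore rule out $\varepsilon=0$.

## 6 Conclusion and Limitations

For patient agents with absorbing goals and positive running costs, self-interest adds no infeasibility to safe stabilization. It can, however, force the agents to use memory and slow convergence exponentially. Any general guarantee for safe and stable equilibrium learning must allow for both effects.

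The result has several limitations. The construction uses a model, finite action sets, and public states and actions. Its memory can be very large, and we make no claim of computational efficiency. Deterministic dynamics on a continuum generally fail our compactness assumption. We also do not know whether auditing can be removed for concurrent dynamics without overlap.

## Reproducibility Statement

The results involve no experiments. Appendix B lists all assumptions, and Appendices C–E contain the proofs.

## A Constants and Update Rules

Fix a shield and a set $Y\subseteq\mathcal X_s\setminus G$. In this appendix, every agent's cost lies in $[1,\rho]$ on $Y$, and the game stops on leaving $Y$.

An *array* is a bounded map $V:\mathcal X_s\to[0,\infty)^N$ that vanishes outside $Y$. It is *balanced* if $V^i\le\rho V^j$ for all $i,j$. Write $PV^i(x,u)=\int V^i(y)P(dy|x,u)$. Two arrays are *$\eta$-close* if these integrals differ by at most $\eta$ for all $i$, $x\in Y$ and $u\in R(x)$.

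**Constants.** Set $\alpha=p/2$ in the plain case, with $p$ from Assumption 4. Set $\alpha=\frac12(2|\mathcal U|)^{-N}$ in the audited case. Define
$$T_1=\frac{T+1}{\alpha},\qquad\Lambda=\frac{20\rho}{\alpha},\qquad\beta=\frac1{\Lambda T_1},\qquad L_k=\rho T_1\Lambda^k.$$
Let $M$ be the size of a $\beta/2$-net of the transition laws in Assumption 3, and let $K=\lceil2M/\beta\rceil$. If $\mathcal X_s$ is finite, take $K=|\mathcal X_s|+1$ instead. Finally, put
$$b(\rho)=\rho+L_K.\tag{3}$$

**Nash backup of $V$.** At each $x\in Y$, choose a Nash equilibrium of the game on $R(x)$ with costs $c^i(x,u)+\gamma PV^i(x,u)$. Return its cost vector.

**Guarded backup of $W$.** Let $F$, $Z$ and $L=L_k$ come from lines 2–3 of Algorithm 1. At $x\in Z$, define
$$q^i(u)=c^i(x,u)+\gamma PW^i(x,u),\qquad r^i(u)=c^i(x,u)+\gamma PF^i(x,u),$$
$$\Sigma(x)=\{u\in R(x):P(Z|x,u)<\alpha\}.$$
Choose a product distribution $\sigma$ and a rule for raising a *flag* as follows.

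- **(R1)** If $\Sigma(x)=\emptyset$, prescribe $u^*(x)$ and flag any other joint action.
- **(R2)** If $\Sigma(x)\ne\emptyset$, we are in the plain case, and $x$ has no single controller, choose a Nash equilibrium of $q$. Never raise a flag.
- **(R3)** Otherwise, let $\tilde q=q$ on $\Sigma(x)$ and $\tilde q=10L$ elsewhere. If $x$ has a single controller, prescribe a pure joint action minimizing that agent's $\tilde q^i$, and flag any other. If not, apply Lemma 3 to the payoffs $1-\tilde q^i/(10L)$, and raise a flag whenever $u\ne\hat u$.

The continuation array is $F$ after a flag and $W$ otherwise. Return $\mathbb E_{\hat u\sim\sigma}\,q(\hat u)$. In the plain case, no flag depends on $\hat u$.

All choices can be made measurably. The sets $R(x)$ and $\Sigma(x)$ take finitely many values, and each required set of equilibria is nonempty and compact, with closed graph in the payoffs. The Kuratowski–Ryll-Nardzewski theorem therefore provides a Borel selector.

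## B Assumptions

Write $\|\mu-\mu'\|=\sup_E|\mu(E)-\mu'(E)|$.

**Assumption 1 (Own goals)** *For $x\in G^i$ and all $u$, we have $P(G^i|x,u)=1$ and $c^i(x,u)=0$. For $x\notin G^i$, we have $1\le c^i(x,u)\le\rho$.*

The lower bound $1$ is a normalization. Reach-avoid tasks fit this form after adding one state bit per agent to record arrival.

**Assumption 2 (Team feasibility)** *There is a controller with $u^*(x)\in S(x)$ on $\mathcal X_s$ whose expected time to reach $G$ is at most $T$ from every state of $\mathcal X_s$.*

This assumption is necessary. A solution of Problem 1 reaches $G$ through safe actions in expected time at most $4NB$. A Borel decision problem with finitely many actions and nonnegative costs has an optimal deterministic stationary policy (Strauch, 1966), which provides $u^*$.

**Assumption 3 (Compactness)** *The family $\{P(\cdot|x,u):x\in\mathcal X_s,\ u\in S(x)\}$ is totally bounded in $\|\cdot\|$.*

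This holds for every finite system. It also holds for $x_{t+1}=f(x_t,u_t)+w_t$ in $\mathbb R^d$, with or without arrival bits, if $f$ is bounded on $\mathcal X_s\times\mathcal U$ and the noise is i.i.d. with a density. The reason is that translation is continuous in $L^1$. The noise may have bounded support.

**Assumption 4 (Only for plain policies)** *There is $p\in(0,1]$ such that every $x\in\mathcal X_s$ satisfies one of the following.*

- *It has a single controller: transitions and costs at $x$ depend on only one agent's action.*
- *Its transitions overlap: $\|P(\cdot|x,u)-P(\cdot|x,u')\|\le1-p$ for all $u,u'\in S(x)$.*

For example, overlap holds if with probability $p$ the commanded joint action is replaced by a default action, such as braking.

## C Proofs for State-Wise Safety

### C.1 Proof of Lemma 1

Shield actions keep the state in $\mathcal X_s$. For $x_t\notin G^i$, (1) gives
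$$\mathbb E[V^i(z_{t+1})|z_t]\le V^i(z_t)+\eta-1+(1-\gamma)B\le V^i(z_t)-\tfrac14.$$
This proves stability.

Since $c^i\ge1$ outside $G^i$, (1) also gives
$$V^i(z_t)\ge\mathbb E\big[(1-\eta)c^i(x_t,u_t)+\gamma V^i(z_{t+1})\,\big|\,z_t\big].$$
Both sides vanish on $G^i$. Iterating shows that following the policy costs at most $V^i(z_0)/(1-\eta)$.

Now consider a deviation within the shield with finite cost $J$. Conditional on the past, its current action is obtained from the draw by a random map $f$. Applying (2) and iterating gives
$$V^i(z_0)\le(1+\eta)J+B\gamma^t\Pr(x_t\notin G^i).$$
The last term tends to zero, because $\sum_t\gamma^t\Pr(x_t\notin G^i)\le J$. The gain from deviating is therefore at most $B/(1-\eta)-B/(1+\eta)\le3\eta B$. ∎

### C.2 Proof of Lemma 2

Mix each $\pi^i(z)$ with the uniform distribution on $R^i(x)$, giving the latter weight $\delta=\eta/(2N(\rho+B))$. The law of $\hat u$ changes by at most $N\delta$. Since $0\le Q^i\le\rho+B$, the expectations in (1) and (2) change by at most $\eta/2$.

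Let $a\notin R^i(x)$. By maximality, some $u^{-i}\in\prod_{j\ne i}R^j(x)$ has $(a,u^{-i})\notin S(x)$. Given everything agent $i$ knows, the others draw $u^{-i}$ with positive probability. Playing $a$ therefore leaves $\mathcal X_s$ with positive probability. ∎

## D Proofs for State-Wise Stability

### D.1 Proof of Lemma 3

Fix $\delta\in(0,1)$. Restrict each agent to mixed actions of the form $(1-\delta)\tau+\delta\,\mathrm{unif}$, and take a Nash equilibrium $\sigma$ of the restricted game. Then $s=\sigma(\Sigma)>0$.

Let $s^i(a)$ be the probability of $\Sigma$ when agent $i$ plays $a$ against $\sigma^{-i}$. Its equilibrium payoff is at most $s$, and choosing $\tau=a$ would give at least $(1-\delta)s^i(a)/2$. Hence $s^i(a)\le2s/(1-\delta)$.

Let $\bar u$ be the most likely element of $\Sigma$. For every $i$,
$$\frac{s}{|\mathcal U|}\le\sigma(\bar u)\le\sigma^i(\bar u^i)\,s^i(\bar u^i)\le\frac{2s}{1-\delta}\,\sigma^i(\bar u^i).$$
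Dividing by $s$ bounds each $\sigma^i(\bar u^i)$ from below. Therefore
$$s\ge\prod_i\sigma^i(\bar u^i)\ge\Big(\frac{1-\delta}{2|\mathcal U|}\Big)^N.$$
Any limit point of these equilibria as $\delta\to0$ has the required properties. ∎

### D.2 Formal Version and Proof of Proposition 1

**Proposition 1** *Work in the setting of Appendix A under Assumptions 2–3, and also Assumption 4 in the plain case. Let $\gamma\ge\frac12$, and let $F$ be a balanced array. Then line 3 and all guarded backups are well defined. Every $W_h$ is balanced and at most $L_K$. For $h\ge1$ and $x\in Z$, no agent can obtain a one-step cost, including continuation, below $W_h^i(x)$ by modifying its draw.*

**Proof.** *Choice of the band.* The $K$ bands are disjoint. If $\mathcal X_s$ is finite, one is empty. Otherwise let $\mu_1,\dots,\mu_M$ be the net. Some band $E$ has $\sum_j\mu_j(E)\le M/K\le\beta/2$. Hence $P(E|x,u)\le\beta$ for every safe transition.

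Write $L=L_k$. By the definition of $Z$ and balance, for all $i$,
$$F^i\le L\ \text{ off }E\cup Z,\qquad F^i\le\Lambda L\ \text{ on }E,\qquad F^i>20L/\alpha\ \text{ on }Z.\tag{4}$$
We prove by induction that $W_h\le3L$ on $Z$. This holds for $h=0$. Suppose that it holds at all indices below $h$.

*Incentives.* By (4), $W_{h-1}\le F$ everywhere, so $q\le r$. Also,
$$q^i(u)\le\rho+3L+\beta\Lambda L\le5L.$$
For $u\notin\Sigma(x)$, (4) gives
$$r^i(u)\ge\gamma\alpha\cdot20L/\alpha\ge10L.$$
Under (R1), following the rule costs at most $5L$, while deviating costs at least $10L$. Under (R2), the claim is the Nash property.

Under (R3), the bound $q\le5L$ verifies the hypothesis of Lemma 3. It also places a single controller's minimizer in $\Sigma(x)$. In both cases $\sigma$ is a Nash equilibrium of $\tilde q$, and $q\le\tilde q\le r$. Thus, for every $a$ in the support of $\sigma^i$ and every $a'\ne a$,
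$$q^i(a,\sigma^{-i})\le\tilde q^i(a,\sigma^{-i})\le\tilde q^i(a',\sigma^{-i})\le r^i(a',\sigma^{-i}).$$
The left side is the cost of following the draw $a$. The right side is the cost of playing $a'$ instead.

*Progress.* If $\Sigma(x)\neq\emptyset$, the prescribed rule leaves $Z$ with probability at least $\alpha$. Under (R2), comparison with an action in $\Sigma(x)$ gives, for every $u\in R(x)$,
$$P(Z|x,u)<\alpha+1-p=1-\alpha.$$
Under (R3), $\sigma(\Sigma(x))\ge2\alpha$, and each action in $\Sigma(x)$ leaves $Z$ with probability at least $\frac12$.

*The bound.* Start in $Z$, and apply the rules of backups $h,h-1,\dots,1$ in order. Stop when the state leaves $Z$ or the rules run out, and call this time $\zeta$. By construction,
$$W_h^i(x)=\mathbb E\Big[\sum_{t<\zeta}\gamma^tc^i(x_t,u_t)+\gamma^\zeta F^i(x_\zeta)\mathbf 1\{x_\zeta\notin Z\}\Big].\tag{5}$$

Divide the run into trials. A trial follows $u^*$ while $\Sigma(x)=\emptyset$, and then takes one more step unless the run has stopped. Conditional on the past, a trial has expected length at most $T+1$ and ends the run with probability at least $\alpha$. Hence $\mathbb E\zeta\le T_1$.

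Each step enters $E$ with conditional probability at most $\beta$, so $\Pr(x_\zeta\in E)\le\beta T_1=1/\Lambda$. By (4) and (5),
$$W_h^i(x)\le\rho T_1+L+\Lambda L/\Lambda\le3L.$$
This completes the induction.

Balance follows from (5), since $c^i\le\rho c^j$ on $Y$. Finally, $W_h\le\max(3L,\Lambda L)\le L_K$ everywhere. ∎

### D.3 Formal Version and Proof of Theorem 1

**Theorem 1** *Suppose that Assumptions 1–3 hold. With $b$ from (3), define*
$$B_0=0,\qquad B_{j+1}=b(\rho+B_j),\qquad B=B_N.$$
*For every $\gamma\in[1-\frac1{2B},1]$ and every $\varepsilon>0$, an audited policy with finite memory satisfies the three requirements of Problem 1. Under Assumption 4, the same holds for a plain policy, with the corresponding $\alpha$. If all goal sets coincide, one may take $B=b(\rho)$.*

**Proof.** Fix any shield and $\eta>0$. We first construct an $\eta$-certificate.

*Step 1: the algorithm stops.* Work in the setting of Appendix A. A Nash backup preserves balance and increases the supremum by at most $\rho$. By Proposition 1 and induction, $V_e\le L_K$, and every computed array is at most $b(\rho)$.

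Take a finite $\eta/(3b(\rho))$-net of the transition laws. Two such arrays are $\eta$-close if their integrals against every member of the net agree within $\eta/3$. By the pigeonhole principle, both loops stop. Let $e'<\bar e$ be the two final outer indices. Let $h'_e<h_e$ be the two final inner indices in round $e$.

*Step 2: the policy.* For $e'<e\le\bar e$, introduce memory states $(e,h)$ with $h'_e<h\le h_e$, and a state $(e,\bot)$. Attach the array $W_{e,h}$ to $(e,h)$, and $F_e$ to $(e,\bot)$.

- In memory state $(e,h)$ with $x\in Z_e$, play the rule that produced $W_{e,h}(x)$. Move to $(e,\bot)$ after a flag, and to $(e,h-1)$ otherwise.
- In all other cases, play the Nash equilibrium that produced $F_e(x)$. Move to $(e-1,h_{e-1})$, which carries $V_{e-1}$.

Redirect every move to $(e,h'_e)$ to $(e,h_e)$. Redirect every move into round $e'$ to $(\bar e,h_{\bar e})$.

Before redirection, (1) and (2) hold with zero error, by Proposition 1 and the Nash property. Redirection replaces a continuation array by an $\eta$-close one. The attached arrays therefore satisfy (1) and (2) on $Y$ with error $\eta$.

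*Step 3: individual goals.* For a set $I$ of agents, let $Y_I$ consist of the states in $\mathcal X_s$ at which exactly the agents in $I$ have arrived. Goals are absorbing, so the state can leave $Y_I$ only for some $Y_J$ with $J\supsetneq I$.

We treat these sets in decreasing order of $|I|$. Each has its own memory coordinate, which is set to a fixed initial value on entry. When all agents have arrived, use $u^*$ and zero values.

Suppose that $|I|=N-j-1$, and that the later sets have certificate values at most $B_j$. Let $\bar V^i(y)$ be the value on entering such a set at $y$. On $Y_I$, use the costs
$$\tilde c^i(x,u)=\begin{cases}c^i(x,u)+\gamma\displaystyle\int_{\mathcal X_s\setminus Y_I}\bar V^i(y)P(dy|x,u),&i\notin I,\\1,&i\in I.\end{cases}$$
These lie in $[1,\rho+B_j]$. Steps 1–2 with $Y=Y_I$ give a policy with values at most $B_{j+1}$.

For $i\notin I$, the functions $Q^i$ in this auxiliary game equal those in the original game. For $i\in I$, replace the values by zero, as Definition 3 imposes no further condition on these agents. Induction gives a finite-memory policy with an $\eta$-certificate bounded by $B$. If all goals coincide, only $Y_\emptyset$ needs this construction.

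*Step 4: all safe deviations.* Choose a maximal shield by a fixed rule from the pair $(S(x),u^*(x))$. This pair takes finitely many values, so the shield is measurable. Set $\eta=\min\{\frac14,\varepsilon/(3B)\}$, and carry out Steps 1–3 with tolerance $\eta/2$. Lemmas 2 and 1 then give all three requirements. ∎

### D.4 Proof of Corollary 1

For each integer $n\ge1$, Steps 1–3 give a policy with a $1/n$-certificate for the given shield. Let $\mathcal V_n$ be the finite set of its arrays $V(m,\cdot)$. These sets lie in one compact cube, so a subsequence converges in the Hausdorff metric to a nonempty compact set $\mathcal V$.

Fix $V\in\mathcal V$, and choose memory states $m_n$ whose arrays converge to $V$. Along a further subsequence, the mixed actions at $(m_n,x)$ converge for every $x$. The successor arrays, indexed by the finitely many tuples $(x,\hat u,u,y)$, also converge, with limits in $\mathcal V$.

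Use $V$ itself as a memory state, with these limiting actions and successors. Conditions (1) and (2) pass to the limit with $\eta=0$. Independence of the draws is preserved, as is independence of the update from $\hat u$ in the plain case. Keep the countably many memory states reachable from one element of $\mathcal V$, and apply Lemma 1 with $\eta=0$. ∎

## E Proofs for the Examples

### E.1 Proof of Theorem 2

Suppose that a stationary, possibly correlated policy reaches the goal from every state. Then each $x_i$ has positive exit probability, and the costs $V^\ell$ are finite.

Each listed equilibrium notion implies the following condition. No agent can lower its one-step cost, with continuation $V$, by replacing its action at a state with a fixed action. Indeed, making such a replacement with any small positive probability would lower its total cost from that state and preserve stability. We show that this condition is contradictory.

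*Step 1: continuation costs.* Let $M_\ell=\max_xV^\ell(x)$, so $M_\ell\ge\rho$. At $x_i$ with $i\ne\ell$, agent $\ell$ can go and obtain an exit probability $e'\ge\frac13$. Thus
$$V^\ell(x_i)\le1+(1-e')V^\ell(x_i)+4e'\omega M_\ell.$$
It follows that $V^\ell(x_i)\le3+4\omega M_\ell\le5\omega M_\ell$. In particular, $M_\ell=V^\ell(x_\ell)$.

Agent $\ell$'s expected continuation cost after an exit is therefore $\omega M_\ell w'_\ell$, where
$$w_\ell\le w'_\ell\le w_\ell+20\omega=w_\ell+0.02.$$

*Step 2: inequalities at one state.* Choose $i$ minimizing $M_i$, and work at $x_i$. Let $j,k$ be the other agents, and let $e>0$ be the exit probability. Conditional on an exit, let $a_j$ be the probability that it is by $j$, and $\kappa_j$ the probability that it is by $j$ and caught. Let $r_j$ be the unconditional probability that $j$ is named. Then
$$a_j+a_k=r_j+r_k=1,\qquad0\le\kappa_j\le a_j,\qquad3ea_j\le1.$$

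Put $v_\ell=V^\ell(x_i)/(\omega M_\ell)$. Running costs do not depend on actions, so no fixed action of agent $\ell$ may increase $\mathbb E[\mathbf 1_{\rm exit}(v_\ell-w'_\ell)]$.

The inspector does not affect who exits. Comparing with always naming $j$, or always naming $k$, gives
$$\kappa_j+\kappa_k\ge\max(a_j,a_k)-0.02.\tag{6}$$

Agent $j$'s action affects only its own exits. Their contribution to its expectation is at most $e(a_jv_j-3\kappa_j)$. Waiting would make this contribution zero. Going would make it at least $(v_j-3r_j-0.02)/3$. Hence
$$3\kappa_j\le a_jv_j,\tag{7}$$
$$v_j-3r_j-0.02\le3e(a_jv_j-3\kappa_j).\tag{8}$$

Let $h=1/(1-\gamma+\gamma e)$ and $\lambda=\gamma eh\le1$. The Bellman equations give $M_i\ge\rho h$ and
$$v_j=\frac h{\omega M_j}+\lambda\,\mathbb E[w'_j\mid\text{exit}].$$
Since $M_j\ge M_i$, the first term is at most $1/(\omega\rho)=0.001$. Therefore
$$\lambda(3\kappa_j+a_k)\le v_j\le\lambda(3\kappa_j+a_k)+0.021.\tag{9}$$
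Inequalities (7)–(9) also hold with $j$ and $k$ exchanged. Label these agents so that $a_j\ge a_k$.

*Step 3: the case $a_k\ge0.1$.* Combining (7) and (9) gives $3\kappa_ja_k\le a_j(a_k+0.021)$. Hence $3\kappa_j\le1.21a_j$, and likewise $3\kappa_k\le1.21a_k$. Thus $\kappa_j+\kappa_k<0.41$, whereas (6) requires at least $0.48$.

*Step 4: the case $a_k<0.1$.* By (6), $\kappa_j\ge a_j-a_k-0.02$, so $\kappa_j/a_j>0.86$. Using (7), (8) and $3ea_j\le1$,
$$v_j-3r_j-0.02\le v_j-3\kappa_j/a_j.$$
Thus $r_j>0.85$ and $r_k<0.15$. Since $3ea_k\le a_k/a_j<1/9$, inequality (8) for $k$ gives $v_k-0.47\le v_k/9$. Hence $v_k<0.53$.

On the other hand, (7) gives $v_j>2.58$, while (9) gives $v_j\le3\lambda+0.021$. So $\lambda>0.85$. Inequality (9) for $k$ now gives $v_k\ge\lambda a_j>0.76$, a contradiction. ∎

### E.2 Proof of Proposition 2

The non-goal states are $1,\dots,n$. One agent controls the odd states and the other controls the even states. The controller pays $1$ per step, and the other agent pays $8$. There are two actions at state $m$.

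- *Try* reaches the common goal with probability $2^{1-m}$, and otherwise stays at $m$.
- *Pass* moves to the goal or to $m-1$, each with probability $\frac12$.

At state $1$, both actions reach the goal. Always passing takes expected time at most $2$.

Fix a subgame-perfect $\frac12$-equilibrium and any history ending at $m$. Let $\theta$ be the probability that the controller eventually passes at this state, counting every action at state $1$ as a try. Each try succeeds with probability $2^{1-m}$, so the expected number of tries at $m$ is $(1-\theta)2^{m-1}$.

We show by induction that $\theta\le\frac12$. At state $1$, $\theta=0$. If the claim holds at $m-1$, the expected stay there is at least $2^{m-3}$. Passing at $m$ then costs the controller at least
$$1+\tfrac12\cdot8\cdot2^{m-3}=1+2^{m-1}.$$
Its total cost is therefore at least
$$(1-\theta)2^{m-1}+\theta(1+2^{m-1})=2^{m-1}+\theta.$$
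Always trying costs $2^{m-1}$, so $\theta\le\frac12$. The expected time from state $n$ is thus at least $2^{n-2}$.

With states $1,2,\dots$, the same argument excludes every finite $B$, although Assumptions 1, 2 and 4 hold. ∎
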